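\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{How small can the $\ell_2$ tail coefficient in sparse signal recovery be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Xia bounded the error of $\ell_q$ minimization by a multiple of the $\ell_2$ distance from the signal to the $k$-sparse vectors. We study the smallest multiple that any $n\times p$ matrix and any decoder can achieve for all signals. Cohen, Dahmen and DeVore showed that it is at least $\sqrt{p/n}$. For $4k\le n\le p/2$ and $p$ at most a fixed power of $k$, we prove that it equals
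\[
\sqrt{p/n}\,\exp\big(\Theta(\sqrt L+L)\big),\qquad L=\frac{k\log(p/k)}{n}.
\]
In this range, coming within a factor $1+\varepsilon\le2$ of $\sqrt{p/n}$ therefore takes order $\varepsilon^{-2}k\log(p/k)$ measurements. The main step is to find a sparse vector that a given orthogonal projection shortens by more than the average amount, without assuming any upper isometry bound.
\end{abstract}

\section{Introduction}\label{sec:intro}
In compressed sensing, a signal $x\in\R^p$ with few significant entries is to be reconstructed from $y=Ax$, where $A\in\R^{n\times p}$ and $n<p$. Let $x_{\max(k)}$ keep the $k$ entries of $x$ of largest modulus, and call $x_{-\max(k)}=x-x_{\max(k)}$ the tail of $x$. A standard decoder is \emph{$\ell_q$ minimization}, $0<q\le1$:
\begin{equation}\label{eq:lq}
\min_v\|v\|_q^q\qquad\text{s.t.}\qquad\|y-Av\|_2\le\eta .
\end{equation}
It is usually analyzed through the \emph{restricted isometry constant} (RIC) $\delta_m$, the least $\delta$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $\lceil m\rceil$-sparse $z$.

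Much work concerns the RIC threshold for recovery. Cai and Zhang \cite{CZ} found sharp high-order conditions for $q=1$, and Zhang and Li \cite{ZL} found the sharp condition on $\delta_{2k}$ for $q<1$. Song and Xia \cite{SX} gave the sufficient condition
\begin{equation}\label{eq:ric}
\delta:=\delta_{(s^q+1)k}<(s^{q-2}+1)^{-1/2},\qquad s>0 .
\end{equation}
Their error bound has an unusual form: it measures the tail in $\ell_2$, and it involves the spectral norm $\sigma(A)$. For exact measurements, \cite[Theorem 2]{SX} implies the following. If \eqref{eq:ric} holds, $\|x_{-\max(k)}\|_2\le\tau$ and $\eta=\sigma(A)\tau$, then every minimizer $\hat x$ of \eqref{eq:lq} satisfies
\begin{equation}\label{eq:sx}
\|\hat x-x\|_2\le\bigg(\frac{2\sqrt{2(1+\delta)}\,\sigma(A)}{1-\sqrt{s^{q-2}+1}\,\delta}+1\bigg)\tau .
\end{equation}
We ask how far the coefficient of $\tau$ can be lowered if both the matrix and the decoder may be changed.

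\begin{definition}
The \emph{tail coefficient} $\Gamma_k(A)$ is the infimum of the numbers $C$ for which some map $\Delta$ satisfies
\[
\|\Delta(Ax,\tau)-x\|_2\le C\tau\qquad\text{whenever}\quad\|x_{-\max(k)}\|_2\le\tau .
\]
We write $\Gamma(n,p,k)$ for the infimum of $\Gamma_k(A)$ over $A\in\R^{n\times p}$.
\end{definition}

Knowing $\tau$ does not help the decoder (Lemma \ref{lem:red}), so $\Gamma(n,p,k)$ is the best constant of uniform $\ell_2/\ell_2$ instance optimality. Cohen, Dahmen and DeVore \cite{CDD} proved that it is at least $\sqrt{p/n}$. Bourrier et al.\ \cite{BDPPG} extended this bound to other signal models. The bound does not involve $k$.

The closest converse results that do involve $k$ concern the RIC. They include the bound $n\ge ck/\delta_k^2$ for small $\delta_k$ and large $p/n$ \cite[Theorem 6.8]{FR}, the structural and packing bounds of Sarvotham and Baraniuk \cite{SB}, and the volume argument behind $n\ge ck\log(p/k)$ \cite{FPRU}. Arguments of these types give factors $1+c\sqrt{k/n}$ and, for large $L=k\log(p/k)/n$, $e^{cL}$; we include proofs below. When $L$ is small, they miss a factor $\sqrt{\log(p/k)}$ in the exponent. A lower bound on the RIC would not by itself supply this factor. The RIC may be large because one sparse vector is stretched, whereas $\Gamma_k(A)$ depends only on sparse vectors that are shortened.

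We obtain the missing factor for every matrix, and so determine the order of $\log(\Gamma(n,p,k)\sqrt{n/p})$, when $4k\le n\le p/2$ and $p$ is polynomial in $k$. To our knowledge the lower bound of order $\sqrt L$ is new. Its proof builds a short vector by many small changes of a weight vector. This scheme is inspired by stochastic localization \cite{Eldan} and by constrained walks in discrepancy theory \cite{LM}. A similar logarithm appears in the two-sided discrepancy of small subgraphs \cite{ES}. The vector is made sparse at the end by Maurey's sampling method \cite{Pisier}, which plays the role that the polytope lemma plays in \cite{CZ,SX}.

Section \ref{sec:prelim} collects notation and three lemmas. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $4k\le n\le p/2$, logarithms are natural, and $e_1,\dots,e_p$ is the standard basis. Put
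\[
t=\log\frac pk,\qquad L=\frac{kt}{n},\qquad N=\frac{np}{p-n}\in[n,2n].
\]
Replacing a redundant row by an independent one cannot increase $\Gamma_k(A)$, so we assume that $A$ has rank $n$. Let $P$ be the orthogonal projection onto its row space. For a set $H$ of indices, $g_H$ agrees with $g$ on $H$ and vanishes elsewhere.

The first lemma removes the decoder from the problem. Its lower bound is the null space argument of \cite{CDD,BDPPG}. Decoding by Lipschitz extension is an idea used in \cite{CDPW}.

\begin{lemma}\label{lem:red}
$\Gamma_k(A)$ is the supremum of $\|z\|_2/\|Pz\|_2$ over nonzero $2k$-sparse $z$. If finite, it is attained by a decoder that ignores $\tau$.
\end{lemma}
\begin{IEEEproof}
Call the supremum $M$. Since $\tr P<p$, we have $M>1$, so we need only consider $z$ with $h=(I-P)z\ne0$. Write $\|h\|_2^2\|z\|_2^{-2}z=u_1-u_2$ with $k$-sparse $u_1,u_2$, and put $w=h-u_1+u_2$. Then $\|w\|_2=\|h\|_2\|Pz\|_2/\|z\|_2$. The signals $u_1+w/2$ and $u_2-w/2$ differ by $h\in\ker A$, and their tails have norm at most $\tau=\|w\|_2/2$. One of them is decoded with error at least $\|h\|_2/2$. Hence $\Gamma_k(A)\ge M$.

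If $M<\infty$, the map $Pu\mapsto(I-P)u$, for $k$-sparse $u$, is well defined and $\sqrt{M^2-1}$-Lipschitz. By Kirszbraun's theorem it extends to a map $F$ on the row space with the same Lipschitz constant. Decode $Ax$ as $Px+F(Px)$. With $w=x_{-\max(k)}$, the error is at most $\sqrt{M^2-1}\|Pw\|_2+\|(I-P)w\|_2\le M\|w\|_2$.
\end{IEEEproof}

\begin{lemma}[{\cite[Lemma 2.2]{DG}}]\label{lem:dg}
Let $z$ be a unit vector, let $P$ be a uniformly random projection of rank $n$, and let $X=\frac pn\|Pz\|_2^2$. Then $\Pr(X\le\beta)$ for $0<\beta<1$, and $\Pr(X\ge\beta)$ for $1<\beta<p/n$, are at most
\[
\beta^{n/2}\Big(1+\frac{(1-\beta)n}{p-n}\Big)^{(p-n)/2}\le\exp\Big(-\frac n2(\beta-1-\log\beta)\Big).
\]
\end{lemma}
For $\beta\ge p/n$ the upper tail is zero, so the last bound still holds.

\begin{lemma}\label{lem:chi}
Let $\chi(x)=\min\{|x|,|x|^{-1/2}\}$, with $\chi(0)=0$. Then $\sum_{r\in\mathbb Z}\chi(2^rx)\le6$. There is also an absolute constant $C$ such that, for $0\le\alpha\le1/2$ and $x\in\R$,
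\[
|1+x|^{1+\alpha}\le1+(1+\alpha)x+\Big(\frac{\alpha(1+\alpha)}2+C\chi(x)\Big)x^2 .
\]
\end{lemma}
\begin{IEEEproof}
The sum is at most $2+(1-2^{-1/2})^{-1}$. For $|x|\le1/2$ the inequality is Taylor's formula with remainder $O(|x|^3)$. For $|x|>1/2$, we have $|1+x|^{1+\alpha}-1-(1+\alpha)x=O(|x|^{3/2})=O(x^2\chi(x))$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
Define the excess $\cE=\cE(n,p,k)$ over the bound of \cite{CDD} by
\[
\Gamma(n,p,k)=\sqrt{p/n}\;e^{\cE}.
\]

\begin{theorem}\label{thm:order}
Let $4k\le n\le p/2$. Then $\cE\le C(\sqrt L+L)$ with an absolute constant $C$. If in addition $p\le k^D$, then
\[
\cE\ge c_D(\sqrt L+L),
\]
where $c_D>0$ depends only on $D$.
\end{theorem}

For small and for large $L$ we obtain explicit constants.

\begin{theorem}\label{thm:const}
Consider a sequence of triples with $4k\le n\le p/2$.
\begin{enumerate}
\item If $p/k\to\infty$, $k\ge\log^{20}(p/k)$ and $L(\log p/\log k)^4\to0$, then
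\[
(1-o(1))\sqrt{L(1-n/p)}\le\cE\le(1+o(1))\sqrt{2L(1-n/p)} .
\]
\item If $L\to\infty$ and $k/n\to0$, then $(1-o(1))L\le\cE\le(2+o(1))L$.
\end{enumerate}
\end{theorem}

If $p\le k^D$ with $D$ fixed, part 1 needs only $p/k\to\infty$ and $L\to0$. In both parts the upper bound comes from a random row space, and it is the lower bound with $L$ replaced by $2L$.

The last theorem compares $\ell_q$ minimization with these limits.

\begin{theorem}\label{thm:lq}
Let $4k\le n\le p/2$.
\begin{enumerate}
\item Let $A$ have orthonormal rows and $\Gamma=\Gamma_k(A)<\infty$. Let $q$ be so small that $k\big(\frac k{k+1}\big)^{2/q-1}\le(6\Gamma)^{-2}$. If $\|x_{-\max(k)}\|_2\le\tau=\eta$, then every minimizer of \eqref{eq:lq} has error at most $(3\Gamma+1)\tau$.
\item There are absolute constants $c,C>0$ with the following property. If $n\ge8k$, some matrix satisfies \eqref{eq:ric} with $s^q=2$ for all $0<q\le c/(1+L)$, and its coefficient in \eqref{eq:sx} is at most $\sqrt{p/n}\,e^{C(1+L)}$.
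\end{enumerate}
\end{theorem}

Thus, for $8k\le n\le p/2$ and $p\le k^D$, the best guarantee of the form \eqref{eq:sx} can be improved by at most a constant factor when $L\le1$. When $L\ge1$, only the constant in the exponent can be improved. A guarantee for noisy data includes the case of exact data, so our lower bounds also apply to the noisy estimates in \cite{SX}, including the one with the Dantzig constraint.

The bounds also constrain the spectral norm itself. If $\|Az\|_2\ge\alpha\|z\|_2$ for all $2k$-sparse $z$, with $\alpha>0$, then $\|Az\|_2\le\sigma(A)\|Pz\|_2$ and Lemma \ref{lem:red} give $\sigma(A)\ge\alpha\sqrt{p/n}\,e^{\cE}$.

\section{Proofs}\label{sec:proofs}
We first prove lower bounds for an arbitrary projection, then upper bounds for a random one, and finally deduce the three theorems. Put
\[
G=\frac pnP,\qquad\lambda=\min\{z^TGz:\|z\|_2=1,\ \|z\|_0\le2k\},\qquad\gamma=1-\lambda .
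\]
Since $\tr G=p$, we have $\lambda\le1$. By Lemma \ref{lem:red},
\begin{equation}\label{eq:excess}
\cE(A):=\log\big(\Gamma_k(A)\sqrt{n/p}\big)=\tfrac12\log(1/\lambda)\ge\gamma/2,
\end{equation}
and $\cE$ is the infimum of $\cE(A)$. For the lower bounds we may assume $\lambda>0$.

\subsection{A quadratic form}
Let $K=G-\lambda I$ and $K(z)=z^TKz$. This form is nonnegative on $2k$-sparse vectors. In particular $K_{jj}\ge0$ and $K_{ij}^2\le K_{ii}K_{jj}$. The eigenvalues of $K$ are $p/n-\lambda$ and $-\lambda$, so
\begin{equation}\label{eq:K}
\tr K=p\gamma,\qquad K^2=aK+bI,\qquad a=\frac pn-2\lambda\ge0,\quad b=\lambda\Big(\frac pn-\lambda\Big)>0 .
\end{equation}
Every $K_{jj}$ is positive, since $b\le(K^2)_{jj}\le K_{jj}\tr K$. Put $\|w\|_*=\sum_j\sqrt{K_{jj}}\,|w_j|$, and note that $K(w)\le\|w\|_*^2$.

\begin{lemma}\label{lem:sample}
If $u$ is $l$-sparse with $l<2k$, then for every $w\in\R^p$,
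\[
K(u+w)\ge-\frac{2k}{(2k-1)(2k-l)}\|w\|_*^2 .
\]
\end{lemma}
\begin{IEEEproof}
Assume $w\ne0$. Let $Y=w_je_j/\pi_j$ with probability $\pi_j=\sqrt{K_{jj}}|w_j|/\|w\|_*$. Then $\mathbb EY=w$ and $\mathbb EK(Y)=\|w\|_*^2$. If $\bar Y$ is the mean of $2k-l$ independent copies, then $u+\bar Y$ is $2k$-sparse, so
\[
0\le\mathbb EK(u+\bar Y)=K(u+w)+\frac{\|w\|_*^2-K(w)}{2k-l}.
\]
The case $u=0$, $l=0$ gives $-K(w)\le\|w\|_*^2/(2k-1)$. Substitute this in the general case.
\end{IEEEproof}

Call the entry $K_{ij}$ \emph{large} if $K_{ij}^2>4K_{ii}K_{jj}/k$.

\begin{lemma}\label{lem:welch}
We have $\gamma\ge\frac18\sqrt{k/n}$. Moreover, the squares of the large entries in column $j$ sum to at most $2K_{jj}p/n$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:sample} to $u=ce_j$ and minimize over $c$. Since $K(w)\le\frac pn\|w\|_2^2$, this gives
\begin{equation}\label{eq:cs}
(Kw)_j^2\le K_{jj}\Big(\frac pn\|w\|_2^2+\frac2k\|w\|_*^2\Big).
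\end{equation}
Choose $j$ with $K_{jj}\le\gamma$ and let $w=Ke_j$. Then $(Kw)_j=\|w\|_2^2\ge b$ and $\|w\|_*^2\le p\gamma\|w\|_2^2$. Hence $b\le\gamma p/n+2p\gamma^2/k$. If $\gamma\le1/8$, then $b\ge7p/(16n)$, and so $\gamma^2\ge5k/(32n)$. If $\gamma>1/8$, the first claim is immediate.

For the second claim, let $w$ keep only the large entries of column $j$, and let $Q=\|w\|_2^2=(Kw)_j$. By the definition of a large entry, $\|w\|_*^2\le kQ^2/(4K_{jj})$. Now \eqref{eq:cs} gives $Q^2\le K_{jj}Qp/n+Q^2/2$.
\end{IEEEproof}

\subsection{Gaining the logarithm}
\begin{proposition}\label{prop:log}
Consider a sequence of triples and projections with $t\to\infty$, $t\le k^{1/20}$ and $\gamma(\log p/\log k)^2\to0$. Then $\liminf N\gamma^2/(kt)\ge4$.
\end{proposition}

We will construct a very sparse $u$ and a vector $w$ with $\|w\|_1\approx1$ for which $K(u+w)$ is negative, and compare with Lemma \ref{lem:sample}. Each step lowers $K(u+w)$, adds at most one coordinate to $u$, and may concentrate $w$ a little. The factor $t$ arises because $w$ has room to pass from about $p$ coordinates to about $k$.

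Passing to a subsequence, assume $N\gamma^2\le4kt$. Fix $0<\varepsilon<1/10$. In this subsection all statements are for sufficiently late terms of the sequence. The $O$ and $o$ terms depend on $\varepsilon$ and on the sequence, but on no other choices. Put
\[
S=(1+2\varepsilon)N\gamma,\qquad R=\min\Big\{t,\ \gamma^{-1/4}\Big(\frac{\log p}{\log k}\Big)^{1/2}\Big\},\qquad J_0=\{j:K_{jj}\le(1+\varepsilon)\gamma\}.
\]
By Markov's inequality, $p_0=|J_0|\ge\varepsilon p/2$. The hypotheses give
\begin{equation}\label{eq:R}
2\le R\le t,\qquad R^2\gamma\to0,\qquad t=o(R\log k).
\end{equation}
From \eqref{eq:K} and $p/N=p/n-1\ge1$ we get $b=(1+o(1))p/N$ and $a\le p/n=O(b)$. Lemma \ref{lem:welch} gives $\gamma S\ge k/64\ge1$.

The next lemma supplies one step.

\begin{lemma}\label{lem:step}
Let $J\subseteq J_0$, and let $0<d_j\le1/(\gamma t^3)$, $j\in J$, have sum $S$. Give the space $\R^J$ of vectors supported in $J$ the Euclidean norm $\|g\|_d^2=\sum_{j\in J}g_j^2/d_j$. Let $V\subseteq\R^J$ have codimension at most two. Then there are an index $i\le p$, a number $c$, a nonzero $g\in V$ and a set $H\subseteq J$ such that
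\begin{gather}
K(ce_i+g)\le-\|g\|_d^2-R\|g_H\|_d^2,\label{eq:gain}\\
|g_j|\le8d_j\sqrt{R\gamma/k}\;\|g\|_d\qquad(j\in J\setminus H).\label{eq:flat}
\end{gather}
\end{lemma}
\begin{IEEEproof}
If \eqref{eq:gain} can be met with $H=J$, we are done. So assume that
\begin{equation}\label{eq:pos}
K(ce_i+g)+(R+1)\|g\|_d^2>0\qquad\text{for all }i,\ c\text{ and }0\ne g\in V.
\end{equation}

\emph{Few directions have large positive value.} Take a basis $(v_r)$ of $V$ that is orthonormal for $\|\cdot\|_d$ and diagonalizes the form $K$ on $V$. Put $\mu_r=K(v_r)$, so that $\mu_r>-(R+1)$. Minimizing the left side of \eqref{eq:pos} over $g\in V$, with $c=1$, gives
\[
\sum_r\frac{(Kv_r)_i^2}{R+1+\mu_r}\le K_{ii}.
\]
Multiply by $d_i$ and sum over $i\in J$. By Cauchy--Schwarz, $\mu_r^2\le\sum_{i\in J}d_i(Kv_r)_i^2$. Hence
\[
\sum_r\frac{\mu_r^2}{R+1+\mu_r}\le2\gamma S .
\]
So both the sum and the number of the $\mu_r$ exceeding $\varepsilon$ are $O(R\gamma S)$.

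Let $U$ be spanned by the $v_r$ with $\mu_r\le\varepsilon$. Its orthogonal complement in $(\R^J,\|\cdot\|_d)$ has an orthonormal basis $\mathcal B$ made of the other $v_r$ and at most two further vectors. Every $v$ with $\|v\|_d=1$ satisfies $K(v)\le\|v\|_*^2\le2\gamma S$ and $\|v\|_2^2\le1/(\gamma t^3)$. By \eqref{eq:K} and \eqref{eq:R},
\begin{equation}\label{eq:B}
\sum_{v\in\mathcal B}\|Kv\|_2^2=\sum_{v\in\mathcal B}\big(aK(v)+b\|v\|_2^2\big)\le O(R\gamma S)\Big(a+\frac b{\gamma t^3}\Big)=o(bS/R).
\end{equation}

\emph{One candidate for each index.} For $1\le i\le p$, define $f^i\in\R^J$ by $f^i_j=d_jK_{ij}$. Then $\langle f^i,v\rangle_d=(Kv)_i$ for $v\in\R^J$. Let $g^i$ be the orthogonal projection of $f^i$ onto $U$. By \eqref{eq:K} and \eqref{eq:B},
\[
\sum_i\|f^i\|_d^2=\sum_{j\in J}d_j(K^2)_{jj}\ge bS,\qquad\sum_i\|f^i-g^i\|_d^2=o(bS/R).
\]
In particular $\sum_i\|g^i\|_d^2\ge(1-o(1))bS$.

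Obtain $\tilde f^i$ from $f^i$ by setting to zero the coordinates $j$ for which $K_{ij}$ is large. By Lemma \ref{lem:welch}, $\sum_i\|f^i-\tilde f^i\|_d^2\le4\gamma Sp/n=o(bS/R)$. Let $H_i=\{j\in J:|g^i_j|>2|\tilde f^i_j|\}$. On $H_i$ we have $|g^i_j|\le2|g^i_j-\tilde f^i_j|$, and therefore
\[
R\sum_i\|g^i_{H_i}\|_d^2=o(bS).
\]

\emph{Averaging.} Since $(Kg^i)_i=\langle f^i,g^i\rangle_d=\|g^i\|_d^2$,
\begin{equation}\label{eq:expand}
K(g^i-e_i)=K_{ii}-2\|g^i\|_d^2+K(g^i).
\end{equation}
Also $K(g^i)\le\varepsilon\|g^i\|_d^2$, because $g^i\in U$. Thus
\[
\sum_i\Big(K(g^i-e_i)+\|g^i\|_d^2+R\|g^i_{H_i}\|_d^2\Big)\le p\gamma-(1-\varepsilon-o(1))bS .
\]
The right side is negative, as $bS=(1+2\varepsilon+o(1))p\gamma$. Choose $i$ with a negative summand. Then $g=g^i$ is nonzero, and \eqref{eq:gain} holds with $c=-1$ and $H=H_i$. By \eqref{eq:expand} and \eqref{eq:pos}, $K_{ii}\le\|g\|_d^2-K(g)\le2R\|g\|_d^2$. For $j\in J\setminus H$ this gives
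\[
|g_j|\le2|\tilde f^i_j|\le4d_j\sqrt{K_{ii}K_{jj}/k}\le8d_j\sqrt{R\gamma/k}\;\|g\|_d ,
\]
which is \eqref{eq:flat}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:log}]
We update a vector $u$, a vector $w$ supported in $J_0$, and a number $Z$. Initially $u=0$, $Z=0$, and $w_j=\pm1/p_0$ on $J_0$. By averaging over the signs, we can arrange that $K(w)\le2\gamma/p_0$. With $\Psi=\sum_j|w_j|^{1+\varepsilon}$, we maintain
\begin{equation}\label{eq:inv}
\begin{aligned}
K(u+w)&\le2\gamma/p_0-Z/S,&\qquad\|u\|_0&\le Z\sqrt k,\\
1\le\|w\|_1&\le1+\varepsilon Z/(2t),&\Psi&\le p_0^{-\varepsilon}e^{\varepsilon(1+4\varepsilon)Z/2}.
\end{aligned}
\end{equation}
These hold initially. Suppose that they hold and that $Z<2(1-5\varepsilon)t$. We show how to increase $Z$ by an amount in $[k^{-1/2},k^{-1/4}]$ while preserving them.

\emph{Weights.} Let $J=\{j:0<|w_j|\le1/(kt^5)\}$. Since $p_0\ge\varepsilon ke^t/2$ and $(1+4\varepsilon)Z/2\le(1-\varepsilon)t$,
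\[
\sum_{j\notin J}|w_j|\le(kt^5)^\varepsilon\Psi\le\big(2t^5e^{-\varepsilon t}/\varepsilon\big)^\varepsilon=o(1).
\]
For $j\in J$ define $\omega_j$ by
\begin{equation}\label{eq:omega}
\frac1{\omega_j}=\frac{|w_j|^{\varepsilon-1}}{\Psi}+\frac{\varepsilon}{|w_j|},
\end{equation}
and let $\Omega=\sum_{j\in J}\omega_j$. By Cauchy--Schwarz,
\[
\Omega\ge\frac{(\sum_{j\in J}|w_j|)^2}{\sum_{j\in J}w_j^2/\omega_j}\ge\frac{1-o(1)}{1+\varepsilon(1+\varepsilon)}\ge\frac1{1+2\varepsilon}.
\]
Set $d_j=S\omega_j/\Omega$. As $\omega_j\le|w_j|/\varepsilon$, we have $d_j=O(S|w_j|)$. Since $\gamma S=O(kt)$, it follows that $\gamma d_j=O(t^{-4})$. So Lemma \ref{lem:step} applies. We use it with the subspace $V$ given by
\begin{equation}\label{eq:V}
\sum_{j\in J}\sgn(w_j)g_j=0,\qquad\sum_{j\in J}|w_j|^\varepsilon\sgn(w_j)g_j=0,
\end{equation}
and obtain $i,c,g,H$.

\emph{Step length.} The pair $(c,g)$ can be multiplied by any nonzero scalar without affecting \eqref{eq:gain}, \eqref{eq:flat} or \eqref{eq:V}. Put $\zeta=S(\|g\|_d^2+R\|g_H\|_d^2)$. At every scale,
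\begin{equation}\label{eq:zeta}
\sum_{j\in J}\frac{g_j^2}{\omega_j}\le(1+2\varepsilon)\zeta,\qquad\sum_{j\in H}\frac{g_j^2}{\omega_j}\le\frac{2\zeta}R .
\end{equation}
Consider the scales at which $\zeta=4^rk^{-1/2}\le k^{-1/4}$, with $r=0,1,\dots$. There are at least $(\log k)/6$ of them, and $g$ doubles from one to the next. At each of them, \eqref{eq:flat} gives, for $j\in J\setminus H$,
\[
\chi(g_j/w_j)\le|g_j/w_j|=O\big(\sqrt{R\gamma S\zeta/k}\big)=O(tk^{-1/8})=o(1/t).
\]
For $j\in H$ we average over the scales. The numbers $g_j^2/(\zeta\omega_j)$ do not depend on the scale. By the first part of Lemma \ref{lem:chi} and by \eqref{eq:zeta}, at some scale
\[
\sum_{j\in H}\frac{g_j^2}{\zeta\omega_j}\chi(g_j/w_j)=O\Big(\frac1{R\log k}\Big)=o(1/t).
\]
Fix this scale. Combining the two estimates,
\begin{equation}\label{eq:err}
\sum_{j\in J}\frac{g_j^2}{\omega_j}\chi(g_j/w_j)=o(\zeta/t).
\end{equation}

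\emph{Update.} Choose the sign of $(c,g)$ so that $(u+w)^TK(ce_i+g)\le0$. Replace $(u,w,Z)$ by $(u+ce_i,w+g,Z+\zeta)$. By \eqref{eq:gain}, $K(u+w)$ falls by at least $\zeta/S$. The support of $u$ grows by at most $1\le\zeta\sqrt k$.

Now apply Lemma \ref{lem:chi} to $x=g_j/w_j$, multiply by $|w_j|^{1+\alpha}$ and sum over $J$, first with $\alpha=0$ and then with $\alpha=\varepsilon$. The linear terms vanish by \eqref{eq:V}. By \eqref{eq:omega}, \eqref{eq:zeta} and \eqref{eq:err},
\begin{align*}
\|w+g\|_1&\le\|w\|_1+o(\zeta/t),\\
\sum_j|w_j+g_j|^{1+\varepsilon}&\le\Psi\Big(1+\frac{\varepsilon(1+\varepsilon)(1+2\varepsilon)}2\zeta+o(\zeta/t)\Big)\le\Psi e^{\varepsilon(1+4\varepsilon)\zeta/2}.
\end{align*}
Convexity and \eqref{eq:V} also give $\|w+g\|_1\ge\|w\|_1$. Hence \eqref{eq:inv} is preserved.

\emph{End of the construction.} After finitely many steps, $2(1-5\varepsilon)t\le Z\le2t$. Then $\|u\|_0\le2t\sqrt k=o(k)$ and $\|w\|_*^2\le(1+\varepsilon)^3\gamma$. Also $2\gamma/p_0=o(\gamma/k)$. Lemma \ref{lem:sample} and \eqref{eq:inv} give
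\[
\frac{2(1-5\varepsilon)t}{(1+2\varepsilon)N\gamma}\le\big((1+\varepsilon)^3+o(1)\big)\frac{\gamma}{2k}.
\]
Take the limit along the sequence, and then let $\varepsilon\to0$.
\end{IEEEproof}

\subsection{A volume bound}
The argument follows \cite{FPRU}, with a choice of signs in place of an upper isometry bound.

\begin{lemma}\label{lem:vol}
Every matrix satisfies $\cE(A)\ge L-\frac12\log(1+L)-3$.
\end{lemma}
\begin{IEEEproof}
At least $p/2$ indices have $G_{jj}\le2$. Form $k$ disjoint groups of $m=\lfloor p/(2k)\rfloor\ge p/(4k)$ such indices. A word is a choice of one index from each group. Let $\varepsilon=1/(1+L)$. Greedy selection gives at least $m^{(1-\varepsilon)k}2^{-k}$ words, any two of which differ in at least $\varepsilon k$ groups.

By averaging over signs, each word supports a vector $z$ with $k$ entries $\pm1$ and $z^TGz\le2k$. The points $G^{1/2}z$ lie in an $n$-dimensional ball of radius $\sqrt{2k}$. Their mutual distances are at least $\sqrt{2\varepsilon k\lambda}$. Comparing volumes,
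\[
m^{(1-\varepsilon)k}2^{-k}\le\big(3/\sqrt{\varepsilon\lambda}\big)^n .
\]
Hence $\frac12\log(1/\lambda)\ge(1-\varepsilon)L-\frac kn\log8-\log3-\frac12\log(1+L)$. Finally use $\varepsilon L\le1$ and $k/n\le1/4$.
\end{IEEEproof}

\subsection{Random row spaces}\label{sec:random}
We use the usual net argument \cite{BDDW}. Let $0<\rho\le1/2$ and $0<\alpha<1<\beta$. Take a $\rho$-net of the unit sphere on each support of size $2k$, with at most $(3ep/(2k\rho))^{2k}$ points in total. Suppose that the two tail bounds of Lemma \ref{lem:dg}, at $\alpha$ and at $\beta$, are at most
\begin{equation}\label{eq:union}
\exp\big(-2k(t+\log(6/\rho))\big).
\end{equation}
By the union bound, some projection has $z^TGz\in[\alpha,\beta]$ at all net points.

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of a $2k\times2k$ principal submatrix of $G$. The net points nearest to their eigenvectors give $\alpha\le\lambda_-+\rho^2(\lambda_+-\lambda_-)$ and $\beta\ge\lambda_+-\rho^2(\lambda_+-\lambda_-)$. So $\lambda_+-\lambda_-\le2(\beta-\alpha)$, and
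\begin{equation}\label{eq:net}
\alpha-2\rho^2(\beta-\alpha)\le\lambda_-\le\lambda_+\le\beta+2\rho^2(\beta-\alpha).
\end{equation}

\emph{Small $L$.} Take $\alpha=1-\xi$ and $\beta=1+\xi$. The first bound in Lemma \ref{lem:dg} is $\exp(-N\xi^2(1+O(\xi))/4)$, and \eqref{eq:net} gives $\gamma\le(1+4\rho^2)\xi$. Recall that $t\ge\log8$. If $L$ is below a small absolute constant, we may take $\rho=1/2$ and $\xi=O(\sqrt L)$, and so $\cE=O(\sqrt L)$. If $L\to0$ and $t\to\infty$, we may take $\rho=1/t$ and $\xi=(1+o(1))\sqrt{8kt/N}$. Then
\begin{equation}\label{eq:upsmall}
\cE\le(1+o(1))\sqrt{2kt/N}.
\end{equation}

\emph{Arbitrary $L$.} Take $\alpha=e^{-r}$, $\beta=2r+2$ and $\rho^2=\alpha/(4\beta)$, with $r\ge1$. Both tails are at most $e^{-n(r-1)/2}$. This is at most \eqref{eq:union} provided that
\[
\Big(1-\frac{2k}n\Big)r\ge4L+1+\frac{4k}n\log\big(12\sqrt{2r+2}\big).
\]
Since $n\ge4k$, some $r=O(1+L)$ qualifies. If $L\to\infty$ and $k/n\to0$, some $r=(4+o(1))L$ qualifies. By \eqref{eq:net},
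\begin{equation}\label{eq:uplarge}
\alpha/2\le\lambda_-\le\lambda_+\le2\beta,\qquad\text{and so}\qquad\cE\le(r+\log2)/2 .
\end{equation}

\subsection{Proofs of the theorems}
\begin{IEEEproof}[Proof of Theorem \ref{thm:order}]
The two cases of Section \ref{sec:random} give the upper bound. Suppose that the lower bound fails for some $D$. Then there is a sequence of triples and matrices with $p\le k^D$ and $\cE(A)=o(\sqrt L+L)$. By Lemma \ref{lem:vol}, $L$ is bounded. So \eqref{eq:excess} gives $\gamma=o(\sqrt L)$ and $\gamma\to0$. Lemma \ref{lem:welch} says that $\gamma\ge\frac18\sqrt{L/t}$, which forces $t\to\infty$. As $t\le D\log k$, the hypotheses of Proposition \ref{prop:log} eventually hold. It gives $\gamma^2\ge(4-o(1))kt/N\ge(2-o(1))L$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:const}]
Since $kt/N=L(1-n/p)$, the upper bound in part 1 is \eqref{eq:upsmall}. If the lower bound failed, \eqref{eq:excess} would give a subsequence of matrices with $\limsup N\gamma^2/(kt)<4$. Along it, eventually $\gamma\le2\sqrt L$, so $\gamma(\log p/\log k)^2\to0$. This contradicts Proposition \ref{prop:log}. Part 2 follows from Lemma \ref{lem:vol} and \eqref{eq:uplarge}.
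\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lq}]
1) The vector $x_{\max(k)}$ is feasible in \eqref{eq:lq}. Put $h=\hat x-x_{\max(k)}$, so that $\|Ph\|_2=\|Ah\|_2\le2\tau$. As in \cite{SX}, minimality and the triangle inequality for $\|\cdot\|_q^q$ give
\[
\|h_{-\max(k)}\|_q^q\le\|h_{\max(k)}\|_q^q\le k\|h\|_\infty^q .
\]
Let $h'=h_{-\max(2k)}$. Then $\|h'\|_\infty^q\le\frac k{k+1}\|h\|_\infty^q$, and hence
\[
\|h'\|_2^2\le\|h'\|_\infty^{2-q}\|h'\|_q^q\le k\Big(\frac k{k+1}\Big)^{2/q-1}\|h\|_\infty^2\le\frac{\|h\|_2^2}{36\Gamma^2}.
\]
Lemma \ref{lem:red}, applied to $h-h'$, gives $\|h\|_2\le\Gamma(2\tau+\|h'\|_2)+\|h'\|_2\le2\Gamma\tau+\|h\|_2/3$. So $\|\hat x-x\|_2\le\|h\|_2+\tau\le(3\Gamma+1)\tau$.

2) Use \eqref{eq:uplarge} with $2k$ in place of $k$, and put $\kappa=4\beta/\alpha=e^{O(1+L)}$. Choose $A$ with $A^TA=2G/(\alpha/2+2\beta)$. Then $\sigma(A)\le\sqrt{p/n}$ and $\delta_{3k}\le(\kappa-1)/(\kappa+1)$. If $s^q=2$ and $q\le2/\log_2(2\kappa)$, then $s^{q-2}\le1/\kappa$. Therefore $1-\sqrt{s^{q-2}+1}\,\delta_{3k}\ge1/\kappa$. So \eqref{eq:ric} holds, and the coefficient in \eqref{eq:sx} is at most $4\kappa\sqrt{p/n}+1$.
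\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
For $4k\le n\le p/2$ and $p$ polynomial in $k$, the best coefficient of the $\ell_2$ tail is $\sqrt{p/n}\exp(\Theta(\sqrt L+L))$. This limits every improvement of the tail estimates of Song and Xia, whatever the matrix and the decoder. We have not determined the constant in the exponent: Theorem \ref{thm:const} leaves a factor $\sqrt2$ for small $L$ and a factor $2$ for large $L$. When $\log p/\log k$ is unbounded, we obtain the correct order for large $L$ and under the hypotheses of part 1 of Theorem \ref{thm:const}, but not in general. The decoders in our upper bounds are not claimed to be efficient.

\end{document}
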